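\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sM}{\mathscr{M}}

\begin{document}

\title{\LARGE \bf A Short Proof of a Convergence Theorem for\\ Learning Agents Coupled to Exogenous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Cert\'orio, Martins, La and Arcak on a population of learning agents whose strategies drive an exogenous system (ES). It states that a first-order payoff mechanism steers both to a prescribed equilibrium from every initial state. The learning rule is assumed to be positively correlated, Nash stationary and $\delta$-passive. The ES is assumed to have a Lyapunov function with compact sublevel sets that satisfies an invariance condition, and whose gradient in the population state vanishes at the ES equilibria. We give a shorter, self-contained proof of the full theorem. It consists of one integration, one application of the Arzel\`a--Ascoli theorem and one comparison of signs, and it uses strictly less than the theorem assumes about the learning rule.
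\end{abstract}

\section{Introduction}

The course of an epidemic, like the load on a road network, depends on decisions that many individuals keep revising. Population games describe such decisions in the aggregate \cite{sandholm}, and can be used to design rewards that influence them \cite{epg}.

When the decisions drive an \textit{exogenous system} (ES), a policy maker has to control that system indirectly, through agents whose learning rule may be unknown. Cert\'orio, Martins, La and Arcak \cite[Theorem~1]{source} showed that an explicit payoff mechanism does so for every positively correlated, Nash stationary and $\delta$-passive rule, provided that the ES has a suitable Lyapunov function. The precise conditions are (i)--(v) in Theorem~\ref{thm:main} below. This note gives a simpler proof, with the same hypotheses, mechanism and conclusion.

\subsection{Contributions}

The proof in \cite{source} starts from a Lyapunov estimate and the boundedness of trajectories, and then has three further stages. It invokes the LaSalle--Krasovskii principle. It takes a second limit in time, along the trajectories inside the resulting invariant set. Finally, it solves a best response fixed-point problem with a separate lemma, which passes through a variational inequality, the minimum principle and a strictly convex program.

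We keep the estimate, in integrated form, and replace the three stages by a single limit of time shifts of the trajectory. This limit is bounded in \emph{both} time directions, which forces its payoff to be constant. Its payoff error is then a negative multiple of its population error. Best responses make the inner product of the two errors nonnegative, so both vanish. No auxiliary lemma, convex optimization or result from stability theory is called on.

The argument also needs less. Of $\delta$-passivity it uses only an integral inequality, and of Nash stationarity only one implication. It requires the closed-loop vector field only to be continuous, which is all that the hypotheses guarantee.

\section{Related Works}

Fox and Shamma \cite{fox} introduced $\delta$-passivity for evolutionary dynamics. Martins, Cert\'orio and La \cite{epg} used it to design incentives for an epidemic model, and \cite{source} extended that design to general ESs. The theorem proved here belongs to \cite{source}, as do the cancellation behind our first step and the roles of conditions (ii)--(iv). Adding the storage function of the rule to our function $W$ gives the Lyapunov function of \cite{source}, up to a constant.

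The closest later work in method is that of Hankins, Cert\'orio, Jeng and Martins \cite{hankins}. They combine a first-order payoff filter with the integral form of $\delta$-passivity to show that the correlation between payoff and motion is integrable. We arrange our first step in the same way. Their convergence theorem assumes that the input of the filter is bounded, and that the payoff tracks a stationary game when the population slows down \cite[Assumption~2]{hankins}. With an ES in the loop, such properties are part of what has to be proved.

Jeng and Martins \cite{jeng} obtain global asymptotic stability without $\delta$-passivity, for mechanisms that have a compact state space and a suitable counterclockwise storage function. Neither is assumed here. Cert\'orio's dissertation \cite{thesis} also concerns incentives for ESs, but we have not had access to its text. The only earlier proof of Theorem~\ref{thm:main} that we know is the one in \cite{source}.

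Our other two ingredients are classical. Taking limits of time shifts is the compactness argument that underlies invariance principles, including the integral versions of Byrnes and Martin \cite{byrnes} and Ryan \cite{ryan}. The final comparison of signs is the usual uniqueness argument for monotone operators \cite{minty}, familiar in population games from strictly contractive games \cite{hofbauer}. We write out both.

\section{Population Games and Learning Rules}

We adopt the model of \cite{source}. The shares of the $n$ strategies form the population state $x(t)$, a point of the simplex $\bX:=\{x\in[0,1]^n \mid \sum_i x_i=1\}$. The ES has state $y(t)\in\bY\subset\bR^m$. Under a payoff vector $p(t)\in\bR^n$, the two states obey
\begin{align}
 \dot x=V(x,p),\qquad \dot y=f(y;x). \label{eq:plant}
\end{align}
Here $V_i(x,p):=\sum_j\big(x_j\tau_{ji}(x,p)-x_i\tau_{ij}(x,p)\big)$, and the learning rule $\tau$ is nonnegative, bounded and Lipschitz. The map $f$ is locally Lipschitz, and $y^*(x)$ denotes the equilibrium of the ES for a frozen $x\in\bX$, which is assumed to be unique.

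The payoff is $p=r-c$, where $c$ is a fixed cost vector and the reward $r$ is generated by a mechanism
\begin{align}
 \dot q=G(y,x,q),\quad r=H(y,x,q),\quad q(0)=q_0. \label{eq:mech}
\end{align}

A solution of \eqref{eq:plant}--\eqref{eq:mech} is a continuously differentiable curve in $\bY\times\bX\times\bR^n$. As in \cite{source}, the model presupposes that a solution starts from each point of this set. We do not assume uniqueness, and our statements concern every maximal solution. If $G$ and $H$ are continuous, a maximal solution confined to a compact subset of the state space exists for all $t\ge0$. Otherwise, having bounded derivative, it would have a limit at its final time and could be continued.

\begin{definition}
The rule is \textit{positively correlated} (PC) if $p^\top V(x,p)>0$ whenever $V(x,p)\ne0$.
\end{definition}

\begin{definition}
Let $\sM(p)$ be the set of maximizers of $p^\top x$ over $x\in\bX$. The rule is \textit{Nash stationary} (NS) if $V(x,p)=0$ holds exactly when $x\in\sM(p)$.
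\end{definition}

\begin{definition}\label{def:passive}
The rule is \textit{$\delta$-passive} if
\begin{align}
 \frac{\partial\cS}{\partial x}V+\frac{\partial\cS}{\partial p}u\le-\cP+u^\top V
 \quad\text{for all } u\in\bR^n \label{eq:storage}
\end{align}
holds on $\bX\times\bR^n$ for some differentiable $\cS\ge0$ and Lipschitz $\cP\ge0$, each of which has the same zeros as $V$.
\end{definition}

We need only one consequence of the last definition. Along a solution, take $u=\dot p$ in \eqref{eq:storage} and discard $\cP$. Then $\cS(x(t),p(t))-\int_0^t\dot p^\top\dot x\,ds$ has a nonpositive derivative. Since $\cS\ge0$, the constant $\beta:=\cS(x(0),p(0))$ satisfies
\begin{align}
 \int_0^t\dot p^\top\dot x\,ds\ge-\beta \label{eq:io}
\end{align}
for as long as the solution exists.

\section{Main Result}

Beyond calculus, the proof uses only the Arzel\`a--Ascoli theorem, in the following form. If a sequence of curves in a compact subset of a Euclidean space has a common Lipschitz constant, and their domains are intervals that exhaust $\bR$, then a subsequence converges uniformly on every bounded interval.

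\begin{theorem}[Cert\'orio, Martins, La and Arcak]\label{thm:main}
Let $p^*\in\bR^n$, $x^*\in\sM(p^*)$ and $k_1,k_2,k_3>0$. Let $\cU:\bY\times\bX\to\bR_{\ge0}$ be continuously differentiable, and assume:

(i) $\frac{\partial\cU}{\partial y}(y;x)f(y;x)\le0$ on $\bY\times\bX$.

(ii) Each sublevel set $\{(y,x)\mid\cU(y;x)\le\alpha\}$ is compact.

(iii) For each frozen $x\in\bX$, the largest invariant set of the ES on which $\frac{\partial\cU}{\partial y}(y;x)f(y;x)=0$ is $\{y^*(x)\}$.

(iv) $\nabla_x\cU(y;x)=0$ whenever $y=y^*(x)$.

(v) The learning rule is PC, NS and $\delta$-passive.

\noindent Take $H(y,x,q)=c+q$ and
\begin{align*}
 G(y,x,q)={}&-k_1\nabla_x\cU(y;x)\\
 &-k_2(x-x^*)-k_3(q-p^*).
\end{align*}
Then every maximal solution of \eqref{eq:plant}--\eqref{eq:mech}, from any initial state in $\bY\times\bX\times\bR^n$, exists for all $t\ge0$ and converges to $(y^*(x^*),x^*,p^*)$.
\end{theorem}

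\begin{proof}
We have $p=q$. Write the closed loop as $\dot z=F(z)$, where $z=(y,x,q)$ and $F$ is continuous, and put
\begin{align*}
 W(y,x)&:=k_1\cU(y;x)+\tfrac{k_2}{2}\big\|x-x^*-\tfrac{k_3}{k_2}p^*\big\|_2^2,\\
 D(z)&:=k_3\,q^\top V(x,q)-k_1\tfrac{\partial\cU}{\partial y}(y;x)f(y;x).
\end{align*}
By PC and (i), $D$ is the sum of two nonnegative continuous terms.

\textit{Step 1: Integration.} The mechanism reads
\begin{align}
 \dot q+k_3q=-\nabla_xW. \label{eq:filter}
\end{align}
Taking the inner product with $\dot x$ gives $\dot W+D=-\dot q^\top\dot x$. Hence, by \eqref{eq:io},
\begin{align}
 W(y(t),x(t))+\int_0^tD(z(s))\,ds\le W_0+\beta, \label{eq:balance}
\end{align}
where $W_0:=W(y(0),x(0))$. Since $W\ge k_1\cU$, condition (ii) confines $(y,x)$ to a compact subset of $\bY\times\bX$. The stable linear equation \eqref{eq:filter} thus has a bounded input, so $q$ is bounded. Therefore $z$ stays in a compact subset $\bK$ of the state space and exists for all $t\ge0$. By \eqref{eq:balance}, $\int_0^\infty D(z)\,dt<\infty$.

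\textit{Step 2: Time shifts.} By compactness, it suffices to show that if $t_j\to\infty$ and $z(t_j)$ converges, then its limit is $(y^*(x^*),x^*,p^*)$. The curves $z(t_j+\cdot)$ have the common Lipschitz constant $\max_{\bK}\|F\|_2$. Along a subsequence they converge, uniformly on bounded intervals, to a curve $\bar z=(\bar y,\bar x,\bar q):\bR\to\bK$. For any $a<b$, passing to the limit gives $\bar z(b)-\bar z(a)=\int_a^bF(\bar z)\,dt$ and
\begin{align*}
 \int_a^bD(\bar z)\,dt=\lim_{j\to\infty}\int_{t_j+a}^{t_j+b}D(z)\,dt=0.
\end{align*}
So $\bar z$ is a solution along which both terms of $D$ vanish.

\textit{Step 3: Signs.} By PC, $V(\bar x,\bar q)\equiv0$, so $\bar x$ is constant. The range of $\bar y$ is then an invariant set of the frozen ES on which $\frac{\partial\cU}{\partial y}f=0$, and (iii) gives $\bar y\equiv y^*(\bar x)$. By (iv), the equation for $\bar q$ is linear with constant input, so for some $v\in\bR^n$,
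\begin{align}
 \bar q(t)-p^*=-\tfrac{k_2}{k_3}(\bar x-x^*)+e^{-k_3t}v,\quad t\in\bR. \label{eq:limit}
\end{align}
As $\bar q$ stays bounded when $t\to-\infty$, we have $v=0$. Now $\bar x\in\sM(\bar q)$ by NS and $x^*\in\sM(p^*)$ by assumption, so
\begin{align*}
 0\le(\bar x-x^*)^\top\bar q+(x^*-\bar x)^\top p^*=-\tfrac{k_2}{k_3}\|\bar x-x^*\|_2^2.
\end{align*}
Thus $\bar x=x^*$, and $\bar q\equiv p^*$ by \eqref{eq:limit}. It follows that $\lim_j z(t_j)=\bar z(0)=(y^*(x^*),x^*,p^*)$.
\end{proof}

\begin{remark}\label{rem:weak}
The proof used only three consequences of (v): PC, the implication $V(x,p)=0\Rightarrow x\in\sM(p)$, and \eqref{eq:io} for some finite $\beta$ that may depend on the solution. Under (i)--(iv), the conclusion therefore holds for every learning rule with these three properties.
\end{remark}

\section{Bounds}

The transient bounds of \cite[\S V]{source} follow from the same two formulas, \eqref{eq:filter} and \eqref{eq:balance}. Assume (i)--(v) and, as in that section, let $q_0=p^*=0$. Since $V(x,0)=0$, we have $\beta=\cS(x(0),0)=0$. By \eqref{eq:balance}, the pair $(y,x)$ never leaves the compact set
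\begin{align*}
 \mathbb{A}:=\big\{(y,x)\;\big|\; k_1\cU(y;x)+\tfrac{k_2}{2}\|x-x^*\|_2^2\le W_0\big\}.
\end{align*}

To bound the cost, put $g:=c-\nabla_xW/k_3$. Solving \eqref{eq:filter} expresses the reward as a weighted average,
\begin{align*}
 r(t)=e^{-k_3t}c+\int_0^tk_3e^{-k_3(t-s)}g(y(s),x(s))\,ds.
\end{align*}
By Theorem~\ref{thm:main}, $\mathbb{A}$ contains $(y^*(x^*),x^*)$, and $g=c$ at this point by (iv). All the averaged vectors are therefore values of $g$ on $\mathbb{A}$, and $x(t)^\top r(t)\le\max_{\mathbb{A}}\|g\|_\infty$ for all $t\ge0$.

\section{Examples}

The following examples illustrate the differences between the two proofs. Theorem~\ref{thm:main} does not depend on them.

\subsection{Why Negative Times Are Used}

Let $\mathbf 1$ be the vector of ones. Adding a multiple of $\mathbf 1$ to a payoff does not change its best responses. Under (i)--(v), the curve
\begin{align*}
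 t\mapsto\big(y^*(x^*),\,x^*,\,p^*+se^{-k_3t}\mathbf 1\big)
\end{align*}
is therefore a solution for every $s\in\bR$, and $W+\cS$ is constant along it. So the invariant set studied in \cite{source} always contains a whole line, and convergence to that set does not by itself prove the theorem. Boundedness in negative time excludes $s\ne0$ at once.

\subsection{A Closed Loop That Is Not Lipschitz}

Take $\bY=\bR$, $f(y;x)=x_1-y$ and $\cU(y;x)=|y-x_1|^{3/2}$. Then $y^*(x)=x_1$ and $\frac{\partial\cU}{\partial y}f=-\frac32\cU$, and (i)--(iv) hold. However, $|\partial\cU/\partial x_1|=\frac32|y-x_1|^{1/2}$, so $G$ is not Lipschitz near the target. An argument through the invariance principle would need a version for merely continuous vector fields here. Step~2 applies as written.

\subsection{A Learning Rule Outside Definition~\ref{def:passive}}

Let $n=2$ and $\rho(v):=\min\{\max\{v,0\},1\}$. Put $h(s):=4(1-s)$ on $[0,\frac12]$ and $h(s):=1/s$ on $[\frac12,1]$, and consider the rule $\tau_{ij}(x,p):=h(x_i)\rho(p_j-p_i)$. The function $\phi(s):=sh(s)$ is continuously differentiable and nondecreasing. It vanishes only at $0$ and equals $1$ on $[\frac12,1]$. If $i\ne j$ and $p_j\ge p_i$, then
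\begin{align*}
 V_j=-V_i=\phi(x_i)\rho(p_j-p_i),
\end{align*}
so the rule is PC and NS. With $R(v):=\int_0^v\rho(s)\,ds$, define
\begin{align*}
 \cS(x,p):=\phi(x_1)R(p_2-p_1)+\phi(x_2)R(p_1-p_2)\ge0.
\end{align*}
Then $\nabla_p\cS=V$ and, for $i$ and $j$ as above,
\begin{align*}
 \tfrac{\partial\cS}{\partial x}V=-\phi'(x_i)R(p_j-p_i)V_j\le0.
\end{align*}
Hence \eqref{eq:storage} holds with $\cP=0$. This gives \eqref{eq:io}, so Remark~\ref{rem:weak} applies.

The rule nevertheless fails Definition~\ref{def:passive}. Since $u$ is arbitrary in \eqref{eq:storage}, an admissible storage function must have gradient $V$ with respect to $p$. It must also vanish at $p=0$, so it equals $\cS$. When $\frac12<x_i<1$ and $p_j>p_i$, inequality \eqref{eq:storage} then forces $\cP=0$, although $V\ne0$. The conditions in Remark~\ref{rem:weak} are thus strictly weaker than (v).

\section{Conclusion}

We proved the convergence theorem of \cite{source} under its original conditions (i)--(v), using one integral estimate and one limit of time shifts. Because that limit is bounded on the whole time axis, a comparison of signs identifies it, and neither a second limit nor a fixed-point lemma is needed. The same estimate recovers the transient bounds for $q_0=p^*=0$, and the proof remains valid when (v) is relaxed as in Remark~\ref{rem:weak}.

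\end{document}
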